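# Spectral Smoothness under Distribution Shift: Minimax Optimal Frozen Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained encoder is usually frozen and then probed on inputs from a new distribution. Spectral theories of representation learning do not cover this case, because their smoothness classes move with the distribution. Zhai et al. (2024a) left open whether encoders or predictors can be made robust to such a shift. This work determines the minimax error of frozen encoders.

First, for every normalized kernel and every power series transformation, we find the optimal error under arbitrary shift. It is attained by a deterministic head together with random superpositions of all remaining directions. Second, for Sobolev kernels we find the optimal error for general transformations and every bound $\rho\ge2$ on the density ratio. Kernel PCA with $d$ features, which is optimal without shift, can miss it by a factor of order $\min\{\rho,d\}$. Third, unlimited width does not rescue a ridge probe. Once the density may change by a factor of two, no pretrained kernel achieves a better rate than the base Sobolev kernel does without unlabeled data. The full rate returns if the spectral transformation is redone downstream on the frozen features.

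## 1 Introduction

Many self-supervised objectives learn the top eigenfunctions of a similarity kernel $K$ (HaoChen et al., 2021; Johnson et al., 2023; Zhai et al., 2024b). Zhai et al. (2024a) placed these methods in one framework, *spectrally transformed kernel regression* (STKR). The target is assumed to have small norm for the kernel $\sum_i s(\lambda_i)\psi_i(x)\psi_i(x')$, where $(\lambda_i,\psi_i)$ are the eigenpairs of $K$ and $s$ is a monotone transformation. Whatever $s$ is, the best $d$ features are then $\psi_1,\dots,\psi_d$. Unlabeled data matters because these functions depend on the input distribution.

That dependence is also a weakness. Suppose the encoder is trained on $Q$ and used on $P$. The downstream target is smooth with respect to the eigenfunctions of $P$, which the encoder has never seen. The shift therefore changes both the norm in which error is measured and the class of targets. The second open problem of Zhai et al. (2024a) asks whether anything learned on $Q$ can withstand this.

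Our first contribution is the answer under *arbitrary shift, for every normalized kernel* (Theorem 2). Let $\tau_d$ be the largest value of the $d$-th eigenvalue over all distributions. For $s(\lambda)=\sum_{p\ge1}\pi_p\lambda^p$, the best frozen encoder has error of order
$$\pi_1\tau_d+d\,\tau_d^2,$$
up to a constant factor in $d$. The second term is unavoidable even if the only downstream task is to represent the first eigenfunction of $P$.

Our second contribution is the answer for *every size of shift* (Theorem 3). Take a Sobolev kernel with eigenvalues $\asymp j^{-a}$, and allow all $P$ with $dP/dQ\le\rho$. For $s(\lambda)=\lambda^p$, put $q=\min\{p,2\}$ and $r=\min\{\rho,d\}$. The worst-case errors are as follows.

| Encoder with $d$ features | Order of squared error |
|---|---|
| Kernel PCA retrained on $P$ | $d^{-ap}$ |
| Best frozen encoder | $r^{q-1}d^{-aq}$ |
| Kernel PCA frozen on $Q$ (positive stationary kernels on the circle) | $r^{q}d^{-aq}$ |

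One encoder attains the middle row for all $p$ and $\rho$ at once. It keeps the leading eigenfunctions of $Q$ and spends the other half of its features on random mixtures of the rest.

Our third contribution concerns *predictors of unlimited width* (Theorem 4). Kernel ridge regression (KRR) is known to saturate at $p=2$, and STKR escapes this by changing the kernel. We prove that under a shift by a factor of two, every frozen kernel saturates at the same point. We then show that a probe which recomputes the spectrum downstream recovers the unsaturated rate.

Limitations are discussed in Section 6, related work in Appendix A, and all proofs are in Appendix B.

## 2 Deriving Saturation from the Diffusion Chain

Let $\mathcal X$ be a compact metric space, and $K$ a continuous positive semidefinite kernel with $K(x,x)\le1$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|_K$, and $K_x=K(x,\cdot)$. We do not center $K$, since centering depends on the distribution.

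For a distribution $P$, write $\|\cdot\|_P$ and $\operatorname{dist}_P$ for the norm and distance of $L^2(P)$. Let $T_Pg=\int K_x\,g(x)\,dP(x)\in\mathcal H$, so that
$$\langle T_Pg,\theta\rangle_K=\langle g,\theta\rangle_P\qquad\text{for all }\theta\in\mathcal H.$$
The restriction of $T_P$ to $\mathcal H$ is $\Sigma_P=\int K_x\otimes K_x\,dP$. Its positive eigenvalues are $\lambda_1^P\ge\lambda_2^P\ge\cdots$, padded with zeros if there are finitely many. The eigenfunctions $\psi_i^P\in\mathcal H$ are orthonormal in $L^2(P)$. Define
$$\Big\|\sum_iu_i\psi_i^P\Big\|_{s,P}^2=\sum_i\frac{u_i^2}{s(\lambda_i^P)},\qquad B_s(P)=\{f:\|f\|_{s,P}\le1\}.$$
For $s(\lambda)=\lambda^p$ we write $\|\cdot\|_{p,P}$ and $B_p(P)$. The following is assumed throughout.

**Assumption 1.** $s$ is finite and nonnegative on $[0,1]$, $s(0)=0$, and $s(\lambda)/\lambda$ is nondecreasing.

This covers real powers $p\ge1$, power series with nonnegative coefficients, the inverse Laplacian $\lambda/(1-\eta\lambda)$ with $0<\eta<1$, and truncation at a threshold. It implies $B_s(P)\subset\mathcal H$.

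> **Problem.** A *frozen encoder* is a jointly measurable random map $\Phi:\mathcal X\to\mathbb R^d$. Its law may depend on $K$, $s$ and a family $\mathcal P$ of distributions, but not on the downstream pair $(P,f)$. Define
> $$\operatorname{err}(\Phi;\mathcal P,s)=\sup_{P\in\mathcal P}\ \sup_{f\in B_s(P)}\ \mathbb E\inf_{\alpha\in\mathbb R^d}\|f-\alpha^\top\Phi\|_P^2 .$$
> Determine $W_d(\mathcal P,s)=\inf_\Phi\operatorname{err}(\Phi;\mathcal P,s)$.

The features need not lie in $\mathcal H$, and the probe $\alpha$ may depend on both $P$ and $f$. Lower bounds on $W_d$ therefore apply to every architecture and every pretraining objective.

Fix a pretraining distribution $Q$ with full support. Let $\mathcal P_\rho=\{P:dP/dQ\le\rho\}$, and let $\mathcal P_\infty$ be the set of all distributions. Our first theorem locates the point at which the chain $B_1\supset B_2\supset\cdots$ breaks.

> **Theorem 1.** (a) If $P\in\mathcal P_\rho$ with $\rho<\infty$, and $1\le p\le2$, then $B_p(P)\subset\rho^{(p-1)/2}B_p(Q)$.
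>
> (b) If $K(x,x')>0$ everywhere, then
> $$\operatorname{span}\{\psi_1^P:P\in\mathcal P_2\}=T_Q\,L^\infty(Q).$$

Level $p=2$ of the chain is $T_QL^2(Q)$. So the levels up to two survive a bounded shift, while the smoothest possible targets of nearby distributions already span a dense part of level two. This suggests replacing $s$ by its *saturation*
$$\bar s(\gamma)=\sup_{0<\lambda\le1}s(\lambda)\min\Big\{\frac\gamma\lambda,\frac{\gamma^2}{\lambda^2}\Big\}.\tag{1}$$
For $s(\lambda)=\lambda^p$ and $\gamma\le1$, we have $\bar s(\gamma)=\gamma^{\min\{p,2\}}$. In general $\bar s(C\gamma)\le C^2\bar s(\gamma)$ for $C\ge1$.

The rest of the paper makes this quantitative. Section 3 assumes nothing about the shift, Section 4 bounds the density ratio, and Section 5 adds noisy labels.

## 3 Shift-agnostic: Every Kernel under Arbitrary Shift

Consider the identity kernel on a large finite set. If the points have distinct masses under $Q$, kernel PCA returns the indicators of the $d$ heaviest ones. When $P$ sits on any other point $x$, the target $\mathbf 1_x$ is missed entirely. Now use $d$ independent random sign features instead. The probe $\Phi(x)/d$ represents $\mathbf 1_x$ with expected squared error at most $1/d$ under every $P$. Its error is spread over all inputs, so no shift can amplify it.

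➢ **Method.** Choose a finite-dimensional *head* $U\subset\mathcal H$ and an orthonormal basis $(\phi_i)$ of $U^\perp$. The *superposition encoder* consists of an $\mathcal H$-orthonormal basis of $U$ and the $k$ features $G_l/\sqrt k$, where
$$G_l(x)=\sum_ig_{li}\,\phi_i(x),\qquad g_{li}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).\tag{2}$$
The series converges almost surely at each $x$, and we set it to zero where it diverges. If $U$ is the top-$d$ eigenspace of $Q$, one may take $G_l=\sum_{i>d}g_{li}(\lambda_i^Q)^{1/2}\psi_i^Q$.

**Proposition 1.** Suppose that every $\theta\in U^\perp$ with $\|\theta\|_K\le1$ satisfies $\|\theta\|_\infty^2\le R$, and $\|\theta\|_P^2\le\gamma$ for all $P\in\mathcal P$, where $\gamma>0$. Then the head alone has error at most $2\bar s(\gamma)$, and the superposition encoder has
$$\operatorname{err}(\Phi;\mathcal P,s)\le\frac{4R}{k\gamma}\,\bar s(\gamma).$$

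➢ **Results overview.** Under arbitrary shift we take $\gamma=R$ and make $R$ small. Let $U$ be spanned by $K_{x_1},\dots,K_{x_{2d}}$, where the points maximize the determinant of their Gram matrix, and let $k=d$. This encoder depends on neither $s$ nor any data. Define
$$\tau_j=\max_{P\in\mathcal P_\infty}\lambda_j^P,$$
where the maximum exists by weak compactness.

> **Theorem 2.** Suppose $K(x,x)=1$ for all $x$. For every $d\ge1$, the encoder above gives
> $$W_{3d}(\mathcal P_\infty,s)\le\frac4d\,\bar s(4d\,\tau_{d+1}).$$
> Conversely,
> $$W_d(\mathcal P_\infty,s)\ge\max\Big\{\frac{s(\tau_{2d})}2,\ \frac{s(2/3)}8\,d\,\tau_{2d}^2\Big\}.$$
> In particular, if $s(\lambda)=\sum_{p\ge1}\pi_p\lambda^p$ with $\pi_p\ge0$, then
> $$W_{3d}\le16\pi_1\tau_{d+1}+64\,s(1)\,d\,\tau_{d+1}^2,\qquad W_d\ge\frac{\pi_1}4\tau_{2d}+\frac{s(2/3)}{16}\,d\,\tau_{2d}^2 .$$

*Remark.* Kernel PCA retrained on $P$ has worst-case error $s(\tau_{d+1})$. If $\pi_1>0$, as for the inverse Laplacian, the first term dominates because $d\tau_d\le1$. Freezing then costs only constant factors in width and error. If $\pi_1=0$, the frozen error is of order $d\tau_d^2$, however fast $s$ decays. The lower bound for this term uses only the targets $\psi_1^P$, for distributions with $\lambda_1^P\ge2/3$ and $\lambda_2^P\le1/3$. It is therefore not caused by a small spectral gap.

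## 4 Shift-aware: Bounded Density Ratio

We now interpolate between mild and arbitrary shift.

**Assumption 2.** $\mathcal X$ is the unit cube or torus in dimension $\ell$, and $Q$ is uniform. The space $\mathcal H$ is the Sobolev space $H^b$ with an equivalent norm, where $a:=2b/\ell>1$.

Matérn and Laplace kernels are examples. Constants below may depend on $K$ and $Q$, but not on $d$, $\rho$ or $s$. In statements about $s(\lambda)=\lambda^p$ they may also depend on $p$.

➢ **Method.** Use the superposition encoder with the top-$d$ eigenspace of $Q$ as its head, and $k=d$. It contains the kernel PCA features, so it approximates at least as well as they do when no shift occurs.

> **Theorem 3.** Under Assumption 2 there are constants $C>0$ and $c\in(0,1)$ with the following property. Let $d\ge1$, $\rho\in[2,\infty]$, $r=\min\{\rho,d\}$ and $s_c(\lambda)=s(c\lambda)$. Then
> $$W_{2d}(\mathcal P_\rho,s)\le C\,\frac{\bar s(rd^{-a})}r,\qquad W_d(\mathcal P_\rho,s)\ge c\,\frac{\overline{s_c}(rd^{-a})}r .$$
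> The encoder above attains the upper bound for all $\rho$ and $s$. For $s(\lambda)=\lambda^p$ and $q=\min\{p,2\}$,
> $$W_d(\mathcal P_\rho,s)\asymp r^{q-1}d^{-aq}.$$

*Remark.* Shift has two separate effects. It replaces $s$ by $\bar s$, and this happens already at $\rho=2$. It also moves the argument from $d^{-a}$ to $rd^{-a}$. Superposition wins back exactly one factor of $r$, and kernel PCA does not.

**Proposition 2.** Suppose in addition that $\mathcal X$ is the circle, and that $K$ is stationary and positive everywhere. For every $p\ge1$ and $\rho\in[2,\infty]$, the top-$d$ eigenfunctions of $Q$ have error $\asymp r^qd^{-aq}$.

This gap does not come from hiding the random draw from the adversary.

**Proposition 3.** Under Assumption 2, there is one deterministic encoder with $2d$ features whose error is at most $C\log(2d)\,\bar s(rd^{-a})/r$ for all $\rho$ and $s$.

Saturation under mild shift also extends beyond Sobolev kernels.

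**Proposition 4.** Let $K$ be any kernel that is positive everywhere, with $\lambda_{2d}^Q>0$. Put $A_d=d^{-1}\sup_x\sum_{i\le2d}\psi_i^Q(x)^2$. Then
$$c\,s(4\lambda_1^Q/5)\,(\lambda_{2d}^Q)^2/A_d\ \le\ W_d(\mathcal P_2,s)\ \le\ 2\bar s(2\lambda_{d+1}^Q).$$

## 5 Predictors: Ridge Probes and Spectral Probes

We now observe $n$ i.i.d. pairs with $x_i\sim P$ and $y_i=f(x_i)+\epsilon_i$. The noise is independent of the inputs, with mean zero and variance $\sigma^2>0$.

One might hope to avoid the bounds above by freezing infinitely many features. Let $K'$ be any bounded measurable kernel with a separable RKHS, for instance the transformed kernel computed on $Q$. The ridge probe is
$$\hat f_\beta=\arg\min_h\Big\{\frac1n\sum_{i=1}^n(h(x_i)-y_i)^2+\beta\|h\|_{K'}^2\Big\}.$$
Call $\beta>0$ *admissible* if $n\beta\ge\sup_xK'(x,x)$. For a fixed kernel and large $n$, this includes every schedule $\beta\asymp n^{-u}$ with $u<1$.

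> **Theorem 4.** Let $V_d'$ be the top-$d$ eigenspace of $K'$ under $Q$, and suppose $\frac12\le dP/dQ\le2$. For every $f\in L^2(P)$, every $d\ge1$ and every admissible $\beta$,
> $$\mathbb E\|\hat f_\beta-f\|_P^2\ge\frac1{32}\min\Big\{\operatorname{dist}_Q(f,V_d')^2,\ \frac{\sigma^2d}n\Big\}.$$

The space $V_d'$ does not depend on $P$. It is therefore a frozen encoder, and the lower bound of Section 4 applies to it.

**Corollary 5.** Under Assumption 2, let $K'$ be any kernel, possibly random, chosen with knowledge of $K,Q,p,\sigma$ and $n$. Then
$$\sup_{P\in\mathcal P_2}\ \sup_{f\in B_p(P)}\ \mathbb E_{K'}\inf_{\beta\text{ admissible}}\mathbb E\|\hat f_\beta-f\|_P^2\ \ge\ c\,n^{-\frac{aq}{aq+1}},$$
where $q=\min\{p,2\}$ and $c>0$ depends only on $K,p,\sigma$.

*Remark.* This is the rate that KRR with the base kernel already achieves without unlabeled data (Caponnetto & De Vito, 2007; Fischer & Steinwart, 2020). Without shift, STKR with the exact transformed kernel achieves $n^{-ap/(ap+1)}$ (Zhai et al., 2024a, Theorem 2), which is faster exactly when $p>2$. A shift by a factor of two removes this whole gain in rate, and no other choice of frozen kernel restores it.

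➢ **Method.** The remedy is to keep the features and redo the transformation. Suppose downstream unlabeled data is unlimited, so that $\mathbb E_P[\Phi\Phi^\top]$ is known. From it, compute the orthonormal eigenfunctions $\tilde\psi_j$ of the kernel $\Phi(x)^\top\Phi(x')$ under $P$ whose eigenvalues exceed $t$. The *spectral probe* is
$$\hat f=\sum_j\Big(\frac1n\sum_{i=1}^ny_i\tilde\psi_j(x_i)\Big)\tilde\psi_j ,$$
which is linear in the frozen features.

**Proposition 6.** Suppose $\tau_j\lesssim j^{-a}$ with $a>1$, which holds under Assumption 2. Let $s(\lambda)=\lambda^p$, let $\Phi$ be a superposition encoder, and let $\varepsilon$ be its error bound from Proposition 1. With $t\asymp n^{-a/(ap+1)}$,
$$\sup_{P\in\mathcal P}\sup_{f\in B_p(P)}\mathbb E\|\hat f-f\|_P^2\lesssim(1+\sigma^2)\,n^{-\frac{ap}{ap+1}}+\varepsilon .$$

*Remark.* No linear probe has worst-case risk below $W_d$. Take a normalized kernel with $\tau_j\asymp j^{-a}$, arbitrary shift, and $p\ge2$. By Theorem 2, the smallest frozen width that supports the rate $n^{-ap/(ap+1)}$ is then of order $n^{ap/((ap+1)(2a-1))}$.

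## 6 Conclusion

We determined how much spectral smoothness a frozen representation can exploit under distribution shift. Smoothness beyond two diffusion steps does not improve its approximation rate. For large shifts, the leading eigenfunctions should be supplemented by random superpositions of the others. To keep the fast rates of STKR, the spectral transformation has to be recomputed downstream.

**Limitations and open problems.** For general kernels, the two sides of Theorem 2 need not meet when $s$ lies strictly between $\lambda$ and $\lambda^2$. Theorem 3 closes this gap only for Sobolev kernels. Theorem 4 does not cover nearly ridgeless regression. Section 4 and Proposition 6 use population eigenfunctions, and we do not bound the unlabeled sample size needed to estimate them. The base kernel is held fixed, whereas degree-normalized kernels change with $P$. We report no experiments.

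# Appendix

## A Related Work

### A.1 Representation Learning and Distribution Shift

The optimality of the top eigenfunctions for a single distribution is Proposition 4 of Zhai et al. (2024a); see also Johnson et al. (2023). Their target class adds centering and a norm ratio condition to the ball used here.

Work on covariate shift in kernel regression, such as Ma et al. (2023), fixes the target class and draws the labels from the source distribution. Here the labels come from the downstream distribution, and the class moves with it.

The order of quantifiers in $W_d$ is that of the probabilistic dimension complexity of Kamath et al. (2020), who study classes that do not depend on $P$. Analyses of random features (Rahimi & Recht, 2007; Bach, 2017; Rudi & Rosasco, 2017; Defilippis et al., 2024; Wang, 2026) concern features sampled from an integral representation of the kernel. Theorems 2 and 3 optimize over all feature maps.

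### A.2 Widths and Saturation

The advantage of random subspaces over trigonometric ones in the uniform norm goes back to Kashin (1977). The case $p=1$, $\rho=\infty$ of Theorem 3 is essentially his width estimate. Steinwart (2017) discusses such widths for RKHSs.

The Gaussian sketch in Proposition 1 is the Monte Carlo method of Mathé (1991). Treating a head exactly and sketching the rest is also an established device, used for example in Hutch++ (Meyer et al., 2021). The maximal-volume principle is from Goreinov & Tyrtyshnikov (2001), and the averaging bound (3) below is classical (Ismagilov, 1968). Our additions are the bound on the residual of a distribution-dependent class, and the constructions of shifted distributions that show it is sharp.

Saturation of KRR was discussed by Bauer et al. (2007) and proved by Li et al. (2023), when the kernel used for regression is the one that defines smoothness. Corollary 5 lets the learner choose any kernel. Its proof uses leave-one-out identities in the manner of Mourtada & Rosasco (2022), who derive upper bounds from them.

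## B Proofs

Let $f$ be a random element of a Hilbert space, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbb E[f\otimes f]$. By Ky Fan's principle, every subspace $V$ of dimension at most $d$ satisfies
$$\mathbb E\operatorname{dist}(f,V)^2\ge\sum_{i>d}\mu_i.\tag{3}$$
In the lower bounds, $V$ is the space of square-integrable linear combinations of the features. We construct a prior on $(P,f)$ that is hard for every fixed $V$. By Fubini's theorem, it is then hard for every random encoder.

We also use repeatedly that $T_Pg=T_Q(wg)$ when $w=dP/dQ$.

### B.1 Proof of Theorem 1

(a) The support function of the closed convex set $B_p(P)\subset\mathcal H$ is $\theta\mapsto\langle\theta,\Sigma_P^{p-1}\theta\rangle_K^{1/2}$. Here $\Sigma_P^0$ is the projection onto the closed range of $\Sigma_P$, and $\Sigma_Q^0=I$ because $Q$ has full support. Since $\Sigma_P\preceq\rho\Sigma_Q$, the Löwner–Heinz inequality gives $\Sigma_P^{p-1}\preceq\rho^{p-1}\Sigma_Q^{p-1}$. This proves the inclusion.

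(b) Write $\psi=\psi_1^Q$ and $\lambda_1=\lambda_1^Q$. By the Perron–Frobenius theorem for positive kernels, $\lambda_1$ is simple and we may take $\psi>0$. Put $\eta=\lambda_1\min\psi/4$.

**Lemma 7.** Let $v\ge0$ be bounded with $\int v\,dQ\le1$, and let $f=T_Q(\psi+\eta v)$. Then $\lambda_1\psi\le f\le\frac54\lambda_1\psi$. Moreover, $f$ is a multiple of $\psi_1^P$ for a distribution $P$ with $\lambda_1^P\ge\frac45\lambda_1$ and
$$\tfrac12(1+\eta v/\psi)\le dP/dQ\le\max\{2,v\}.$$

*Proof.* The bounds on $f$ follow from $0\le T_Qv\le1$. Put $\tilde w=\lambda_1(\psi+\eta v)/f$. Then
$$\tfrac45(1+\eta v/\psi)\le\tilde w\le1+v/4,$$
so $Z=\int\tilde w\,dQ\in[\frac45,\frac54]$. Let $P$ have density $w=\tilde w/Z$, which satisfies the stated bounds. We have $T_Pf=T_Q(wf)=(\lambda_1/Z)f$. A positive eigenfunction cannot be orthogonal to $\psi_1^P>0$, so $f$ is a multiple of it. ∎

Subtracting the case $v=0$ shows that the span contains $T_Qv$ whenever $0\le v\le1$. Hence it contains $T_QL^\infty(Q)$. Conversely, $\psi_1^P=T_Q(w\psi_1^P)/\lambda_1^P$ with $w=dP/dQ$, and $w\psi_1^P$ is bounded. ∎

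### B.2 Proof of Proposition 1

Fix $P\in\mathcal P$ and $f\in B_s(P)$, and drop the superscript $P$. Let $f_\perp$ be the $\mathcal H$-projection of $f$ onto $U^\perp$. By (1),
$$\frac{s(\lambda)}\lambda\le\frac{\bar s(\gamma)}\gamma\Big(1+\frac\lambda\gamma\Big).$$
Take a unit vector $\theta\in U^\perp$, and let $\theta_i=\langle\theta,\sqrt{\lambda_i}\psi_i\rangle_K$. Then $\sum_i\theta_i^2\le1$ and $\sum_i\lambda_i\theta_i^2=\|\theta\|_P^2\le\gamma$. By Cauchy–Schwarz,
$$\langle f,\theta\rangle_K^2\le\sum_i\frac{s(\lambda_i)}{\lambda_i}\theta_i^2\le\frac{2\bar s(\gamma)}\gamma .$$
Therefore
$$\|f_\perp\|_K^2\le2\bar s(\gamma)/\gamma.\tag{4}$$
The head alone has error at most $\|f_\perp\|_P^2\le\gamma\|f_\perp\|_K^2\le2\bar s(\gamma)$.

For the full encoder, use the probe
$$Jf=(f-f_\perp)+\frac1k\sum_{l=1}^k\Big(\sum_ig_{li}\langle f,\phi_i\rangle_K\Big)G_l.$$
At a fixed $x$, each summand is a product of two jointly Gaussian variables. They have covariance $f_\perp(x)$, and variances $\|f_\perp\|_K^2$ and $\sum_i\phi_i(x)^2\le R$. The product thus has mean $f_\perp(x)$ and variance at most $2R\|f_\perp\|_K^2$. Integrating over $x$ gives
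$$\mathbb E\|f-Jf\|_P^2\le\frac{2R}k\|f_\perp\|_K^2\le\frac{4R}{k\gamma}\bar s(\gamma).\tag{5}$$
∎

### B.3 Proof of Theorem 2

**Upper bound.** Let $G$ be the Gram matrix of the $2d$ chosen points. If $\det G=0$, then $\dim\mathcal H<2d$. In that case we choose the points to span $\mathcal H$, and the error is zero.

Otherwise let $R=\sup_x\operatorname{dist}_K(K_x,U)^2$, and let $U_i$ be the span of the $K_{x_j}$ with $j\ne i$. Replacing $x_i$ by $x$ cannot increase the determinant, so
$$\operatorname{dist}_K(K_x,U)^2\le\operatorname{dist}_K(K_x,U_i)^2\le\operatorname{dist}_K(K_{x_i},U_i)^2=1/(G^{-1})_{ii}.$$
Hence $R\operatorname{tr}G^{-1}\le2d$.

The eigenvalues of $G/(2d)$ are those of $K$ under the uniform distribution on the chosen points. So the $d$ smallest eigenvalues of $G$ are at most $2d\tau_{d+1}$, and $\operatorname{tr}G^{-1}\ge1/(2\tau_{d+1})$. It follows that $R\le4d\tau_{d+1}$. Apply Proposition 1 with both parameters equal to $4d\tau_{d+1}$.

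**First lower bound.** Take $P$ attaining $\tau_{2d}$, and let $f=\sqrt{s(\tau_{2d})}\,\psi_i^P$ with $i$ uniform on $\{1,\dots,2d\}$. Then (3) gives $s(\tau_{2d})/2$.

**Second lower bound.** Let $\mu$ attain $\tau_{2d}$. For $y\in\mathcal X$, define
$$\theta_y=(I-\tfrac12\Sigma_\mu)^{-1}K_y,\qquad c_y=\theta_y(y),\qquad Z_y=\tfrac12+c_y^{-1},\qquad P_y=\frac{\frac12\mu+c_y^{-1}\delta_y}{Z_y}.$$
Since $0\preceq\Sigma_\mu\preceq I$ and $\|K_y\|_K=1$, we have $\|\theta_y\|_K\le2$, $c_y\in[1,2]$ and $Z_y\in[1,\frac32]$. Moreover,
$$Z_y\Sigma_{P_y}\theta_y=\tfrac12\Sigma_\mu\theta_y+K_y=\theta_y .$$
So $\theta_y$ is an eigenfunction for $P_y$ with eigenvalue $1/Z_y\ge2/3$. It is the top one, because the trace of $\Sigma_{P_y}$ is one.

We have $\|\theta_y\|_{P_y}^2=\|\theta_y\|_K^2/Z_y\le4/Z_y$ and $P_y\ge\mu/(2Z_y)$. Therefore
$$\operatorname{dist}_{P_y}(\psi_1^{P_y},V)^2\ge\tfrac18\operatorname{dist}_\mu(\theta_y,V)^2.$$
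In $L^2(\mu)$,
$$\theta_y=\sum_i\frac{\lambda_i^\mu}{1-\lambda_i^\mu/2}\,\psi_i^\mu(y)\,\psi_i^\mu .$$
Draw $y\sim\mu$. By (3),
$$\mathbb E\operatorname{dist}_\mu(\theta_y,V)^2\ge\sum_{i>d}(\lambda_i^\mu)^2\ge d\,\tau_{2d}^2 .$$
Since $\sqrt{s(2/3)}\,\psi_1^{P_y}\in B_s(P_y)$, the bound follows.

**Power series.** Here $\pi_1\lambda\le s(\lambda)\le\pi_1\lambda+s(1)\lambda^2$, so $\bar s(\gamma)\le\pi_1\gamma+s(1)\gamma^2$. Substitute these bounds, and bound the maximum from below by the average. ∎

### B.4 Proof of Theorem 3

We use four standard facts about $H^b$.

1. $\lambda_j^Q\asymp j^{-a}$. These are the squared approximation numbers of the embedding $H^b\to L^2$ (Edmunds & Triebel, 1996).
2. Agmon's inequality: $\|\theta\|_\infty\lesssim\|\theta\|_Q^{1-1/a}\|\theta\|_K^{1/a}$.
3. Let $L=\lceil b\rceil$. Every $L$-th finite difference of $\theta$ with step $t$ inside $\mathcal X$ is $O(t^{b-\ell/2}\|\theta\|_K)$. This is the Sobolev embedding into the Hölder–Zygmund space.
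4. Fix $\chi\in C_c^\infty((0,1)^\ell)$. If $u$ is a linear combination of rescaled copies of $\chi$ on disjoint cubes of side $\delta$, then $\|u\|_K\lesssim\delta^{-b}\|u\|_Q$. For integer orders this follows by scaling, and in general by interpolation.

**Upper bound.** Let $U$ be the top-$d$ eigenspace of $Q$. A unit vector $\theta\in U^\perp$ has $\|\theta\|_Q^2\lesssim d^{-a}$. By Fact 2,
$$\|\theta\|_\infty^2\lesssim d^{1-a}.\tag{6}$$
For $P\in\mathcal P_\rho$ we get $\|\theta\|_P^2\lesssim\min\{\rho d^{-a},d^{1-a}\}=rd^{-a}$. Proposition 1 now gives the claim.

Bound (6) also gives, for every $P$,
$$\sum_{i>d}\lambda_i^P\le\int\operatorname{dist}_K(K_x,U)^2\,dP\lesssim d^{1-a}.$$
Together with Fact 1, this shows $\tau_j\asymp j^{-a}$.

**Lower bound.** We prove the following stronger statement.

**Lemma 8.** There is a prior on pairs $(P,f)$, with $\frac12\le dP/dQ\le\rho$ and $f\in B_s(P)$, such that every $V$ of dimension at most $d$ satisfies
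$$\Pr\big[\operatorname{dist}_Q(f,V)^2\ge c\,\overline{s_c}(rd^{-a})/r\big]\ge c .$$

The construction has two scales. A coarse scale $t$ places the target in the spectrum of $P$. A fine scale $\delta$ carries random signs in the density, which the target inherits.

*Step 1: the distribution.* Fix a dyadic constant $t_0\le1/(3L+3)$, and let $c_1=6^{-\ell}/(L+1)$. Divide $\mathcal X$ into $D=\delta^{-\ell}$ cells of dyadic side $\delta\le t_0$, where $D\asymp d$ and $c_1D\ge4d$. Fix a nonzero $\chi\in C_c^\infty((0,1)^\ell)$ with mean zero and $|\chi|\le1$. Let $\chi_j$ be its rescaled copy on cell $j$, and $\mathbf 1_j$ the indicator of that cell.

Let $t\in[\delta,t_0]$ be dyadic. Pack $\mathcal X$ with a grid of boxes, each made of $L+1$ cubes of side $3t$ in a row along the first axis. The *core* of a box is the central cube of side $t$ in its first cube. Let $\mathcal J$ be the set of cells that lie in some core. There are at least $c_1t^{-\ell}$ boxes, so $|\mathcal J|\ge c_1D\ge4d$.

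Let $E$ translate functions by $3t$ along the first axis, and put
$$\Delta=(I-E)^L,\qquad\Omega=I+E+\dots+E^L .$$
Define
$$N=\min\{t^\ell D,\lfloor D/r\rfloor\},\qquad M=rN/D,\qquad\lambda=Mt^{2b-\ell}.$$
Then $M\asymp\min\{rt^\ell,1\}$ and $t^\ell/2\le M\le1$.

Choose a box uniformly, a uniformly random set $S$ of $N$ cells in its core, and independent uniform signs $\varepsilon_j$. With $\eta=1/(4L+4)$, set
$$v=\eta r\sum_{j\in S}(\mathbf 1_j+\varepsilon_j\chi_j),\qquad w_0=1-\int\Omega v\,dQ,\qquad w=w_0+\Omega v .$$
Here $0\le v\le2\eta r$, and $w_0=1-M/4$ is not random. Thus $\frac12\le w\le1+r/2\le\min\{\rho,2r\}$. Let $P$ have density $w$.

*Step 2: the target.* Let $\zeta$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$. It equals one on the chosen core and is supported in the first cube of the box. Put $h=\Delta\zeta$. The translates $E^l\zeta$ have disjoint supports, and $\zeta v=v$. Hence
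$$wh=\Delta(w_0\zeta+v).\tag{7}$$
We claim that
$$\|h\|_P^2\lesssim M,\qquad\|h\|_K^2\lesssim M/\lambda,\qquad\langle h,T_Ph\rangle_P\lesssim M\lambda.\tag{8}$$
The first bound holds because $h$ is bounded and the box has $P$-mass $O(t^\ell+M)$. The second is Fact 4, since $t^{\ell-2b}=M/\lambda$.

For the third, move $\Delta$ in (7) onto a test function and use Fact 3:
$$\langle h,T_Ph\rangle_P^{1/2}=\|T_Q(wh)\|_K=\sup_{\|\theta\|_K\le1}\langle wh,\theta\rangle_Q\lesssim t^{b-\ell/2}\int(w_0\zeta+v)\,dQ\lesssim Mt^{b-\ell/2}.$$

Let $c_0\in(0,1)$ be a constant to be chosen. Let $h^+$ be the $L^2(P)$-projection of $h$ onto the eigenfunctions with $\lambda_i^P\ge c_0\lambda$, and set $f_0=T_Ph^+$. By (8),
$$\|h-h^+\|_P^2\le c_0\lambda\|h\|_K^2\lesssim c_0M.\tag{9}$$
If $s(c_0\lambda)>0$, then Assumption 1 and (8) also give
$$\|f_0\|_{s,P}^2\le\frac{c_0\lambda}{s(c_0\lambda)}\langle h,T_Ph\rangle_P\le\frac{C_1M\lambda^2}{s(c_0\lambda)}.\tag{10}$$

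*Step 3: the distance to $V$.* Let $V^+=V+U$, which has dimension at most $2d$. Every $u\in L^2(Q)$ satisfies
$$\operatorname{dist}_Q(T_Qu,V^+)\le\lambda_{d+1}^Q\|u\|_Q.\tag{11}$$
By (7), $wh$ is the sum of a function that does not depend on the signs and
$$z=\eta r\sum_{j\in S}\varepsilon_j\Delta\chi_j .$$
Averaging over the signs removes the cross term, so
$$\mathbb E\operatorname{dist}_Q(T_Q(wh),V^+)^2\ge\mathbb E\operatorname{dist}_Q(T_Qz,V^+)^2.$$

The functions $\Delta\chi_j$, $j\in\mathcal J$, have disjoint supports and squared norms of order $1/D$. Let $\mathcal Z$ be their span. Each $j\in\mathcal J$ lies in $S$ with probability $N/|\mathcal J|\ge N/D$. So $\mathbb E[z\otimes z]$ dominates a constant multiple of $rM/D$ times the projection onto $\mathcal Z$.

For $u\in\mathcal Z$, Fact 4 gives
$$\|u\|_Q^4=\langle T_Qu,u\rangle_K^2\le\langle u,T_Qu\rangle_Q\,\|u\|_K^2\lesssim D^a\|T_Qu\|_Q\|u\|_Q^3 ,$$
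that is, $\|T_Qu\|_Q\gtrsim D^{-a}\|u\|_Q$. Therefore $\mathbb E[T_Qz\otimes T_Qz]$ has at least $4d$ eigenvalues that are $\gtrsim rMD^{-1-2a}$. By (3),
$$\mathbb E\operatorname{dist}_Q(T_Q(wh),V^+)^2\gtrsim rMd^{-2a}.$$

Now $f_0=T_Q(wh)-T_Q(w(h-h^+))$. By (9), (11) and $w\le2r$, the second term has squared distance $O(c_0rMd^{-2a})$ from $V^+$. None of the implicit constants depends on $c_0$. For a small enough constant $c_0$, we thus obtain
$$\mathbb E\operatorname{dist}_Q(f_0,V^+)^2\gtrsim rMd^{-2a}.$$
On the other hand, (8) and (11) give $\operatorname{dist}_Q(f_0,V^+)^2\lesssim rMd^{-2a}$ for every outcome. So this squared distance is of order $rMd^{-2a}$ with probability bounded below.

Let $f$ be $f_0$ divided by the square root of the right side of (10). Then $f\in B_s(P)$, and with probability bounded below,
$$\operatorname{dist}_Q(f,V)^2\gtrsim\frac1r\,s(c_0\lambda)\,\frac{\gamma^2}{\lambda^2},\qquad\gamma=rd^{-a}.\tag{12}$$
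If $s(c_0\lambda)=0$, then (12) holds trivially with $f=0$.

*Step 4: the scale.* At $t=\delta$ we have $\lambda=rD^{-a}\asymp\gamma$, and at $t=t_0$ we have $\lambda\asymp1$. Doubling $t$ changes $\lambda$ by a bounded factor. So every $\lambda^*\in[\gamma,1]$ is within a constant factor of an available $\lambda$. For small enough $c$, the right side of (12) is then at least of order $s(c\lambda^*)(\gamma/\lambda^*)^2/r$.

By Assumption 1, the supremum defining $\overline{s_c}(\gamma)$ can be restricted to $[\gamma,1]$. Choosing $\lambda^*$ to attain at least half of it proves the lemma. Since $w\ge\frac12$, the lower bound of Theorem 3 follows.

For $s(\lambda)=\lambda^p$ we have $\overline{s_c}=c^p\bar s$. Halving $d$ changes $r^{q-1}d^{-aq}$ by a bounded factor, which gives the last statement. ∎

### B.5 Proof of Proposition 2

The upper bound is the bound for the head alone in Proposition 1, with $\gamma\asymp rd^{-a}$.

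For the lower bound, note that the Fourier coefficients of $K$ are of order $(1+|j|)^{-a}$. So the top-$d$ eigenspace $U$ consists of trigonometric polynomials of degree at most $m$, for an integer $m\ge d$ with $m\asymp d$.

Let $F_i(x)=\sum_{|j|<i}(1-|j|/i)e^{2\pi\mathrm ijx}$ be the Fejér kernel. It satisfies $0\le F_i\le i$, $\int F_i\,dQ=1$ and $\|F_i\|_Q^2\asymp i$. For $1\le i\le m$, put $z_i(x)=F_i(x)\cos(6\pi mx)$. Its frequencies have absolute value between $2m$ and $4m$. Hence $z_i\perp U$ in $L^2(Q)$, and $\langle z_i,T_Qz_i\rangle_Q\asymp im^{-a}$. If $P$ has density $w>0$, Cauchy–Schwarz gives
$$\operatorname{dist}_P(f,U)^2\ge\frac{\langle f,z_i\rangle_Q^2}{\int z_i^2/w\,dQ}.\tag{13}$$

*Case $1\le p\le2$.* Let $w=1-\frac r{2m}+\frac r{2m}F_m$, which is at most $\rho$. Then $\int z_m^2/w\,dQ\le2m/r$. The function $f=T_Qz_m=T_P(z_m/w)$ satisfies $\|f\|_{1,P}^2\asymp m^{1-a}$ and $\|f\|_{2,P}^2\le2m/r$. By Hölder's inequality,
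$$\|f\|_{p,P}^2\lesssim m^{1-a(2-p)}r^{1-p}.$$
By (13), $\operatorname{dist}_P(f,U)^2\gtrsim rm^{1-2a}$. Normalizing $f$ gives error $\gtrsim r^pm^{-ap}$.

*Case $p>2$.* Here $\psi_1^Q=1$. Apply Lemma 7 with $i=\lceil r/2\rceil$ and $v=(2F_i+z_i)/3$, so that $F_i/3\le v\le F_i\le r$. We obtain $P\in\mathcal P_\rho$ with density $w\gtrsim F_i$, and $f$ with $\|f\|_{p,P}\lesssim1$. Then $\int z_i^2/w\,dQ\lesssim1$, while
$$\langle f,z_i\rangle_Q=\frac\eta3\langle z_i,T_Qz_i\rangle_Q\gtrsim rm^{-a}.$$
So (13) gives error $\gtrsim r^2m^{-2a}$. ∎

### B.6 Proof of Proposition 3

We use the $M^*$ bound (Vershynin, 2018, Theorem 9.4.2). If $\mathcal T$ is a bounded subset of a Euclidean space and $\Gamma$ is a standard Gaussian matrix with $d$ rows, then $\mathbb E\operatorname{diam}(\mathcal T\cap\ker\Gamma)$ is at most $Cd^{-1/2}$ times the Gaussian width of $\mathcal T$.

Put $N=d+\lceil d^{a/(a-1)}\rceil$ and $\xi(x)=((\lambda_i^Q)^{1/2}\psi_i^Q(x))_{d<i\le N}$. Let $\mathcal T$ be the convex hull of $\pm\xi(\mathcal X)$. By (6), $|\xi(x)|^2\lesssim d^{1-a}$. By the Sobolev embedding, $\xi$ is Hölder continuous with constants independent of $d$. Dudley's inequality therefore bounds the squared Gaussian width of $\mathcal T$ by $Cd^{1-a}\log(2d)$.

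Fix $\Gamma$ with $\operatorname{diam}(\mathcal T\cap\ker\Gamma)^2\lesssim d^{-a}\log(2d)$. The encoder consists of $\psi_1^Q,\dots,\psi_d^Q$ and $\Gamma\xi$. By the minimax theorem, every vector $u$ satisfies
$$\inf_\alpha\|u^\top\xi-\alpha^\top\Gamma\xi\|_\infty=\max_{z\in\mathcal T\cap\ker\Gamma}u^\top z\lesssim|u|\sqrt{d^{-a}\log(2d)}.$$
By (6) applied with $N$ in place of $d$, the part of $f$ beyond index $N$ has squared uniform norm $O(d^{-a}\|f_\perp\|_K^2)$. The squared uniform error is thus $O(d^{-a}\log(2d)\|f_\perp\|_K^2)$. Bound (4) with $\gamma\asymp rd^{-a}$ finishes the proof. ∎

### B.7 Proof of Proposition 4

The upper bound is Proposition 1, with the top-$d$ eigenspace of $Q$ as the head and $\gamma=2\lambda_{d+1}^Q$.

For the lower bound, let $\Psi=(\psi_1^Q,\dots,\psi_{2d}^Q)$ and $g\sim\mathcal N(0,I_{2d})$. Apply Lemma 7 to $v=\mathbf 1\{g^\top\Psi>0\}$. The resulting $f$ satisfies
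$$\mathbb E[g_if]=\frac\eta{\sqrt{2\pi}}\,T_Q\big(\psi_i^Q/|\Psi|\big).$$
We have $\int\Psi\Psi^\top/|\Psi|\,dQ\succeq(dA_d)^{-1/2}I$. Projecting onto the span of $\Psi$ shows that all $2d$ singular values of the map $u\mapsto T_Q(u^\top\Psi/|\Psi|)$ are at least $\lambda_{2d}^Q(dA_d)^{-1/2}$. Bessel's inequality and (3) then give
$$\mathbb E\operatorname{dist}_Q(f,V)^2\ge\sum_{i\le2d}\operatorname{dist}_Q(\mathbb E[g_if],V)^2\ge\frac{\eta^2(\lambda_{2d}^Q)^2}{2\pi A_d}.$$
By Lemma 7, $\frac12\le dP/dQ\le2$ and $\|f\|_{s,P}^2\lesssim1/s(4\lambda_1^Q/5)$. Normalizing $f$ proves the claim. ∎

### B.8 Proof of Theorem 4 and Corollary 5

Primes refer to the kernel $K'$. Write $\varphi_i=K'_{x_i}$ and $A=\sum_{i\le n}\varphi_i\otimes\varphi_i+n\beta I$, so that $\hat f_\beta=\sum_iy_iA^{-1}\varphi_i$. Let $f_n$ be the same estimator with noiseless labels. The risk equals $\mathsf B+\mathsf V$, where
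$$\mathsf B=\mathbb E\|f-f_n\|_P^2,\qquad\mathsf V=\sigma^2n\,\mathbb E\|A^{-1}\varphi_1\|_P^2 .$$

*Case 1: the $(d+1)$-th eigenvalue of $K'$ under $Q$ exceeds $\beta$.* Let $(\mu_j,e_j)$ be the eigenpairs of $\Sigma'_P$, with $\|e_j\|_{K'}=1$. Since $\Sigma_P'\succeq\Sigma_Q'/2$, we have $\mu_j\ge\beta/2$ for $j\le d$.

The functions $e_j(x_1)e_j(x)/\mu_j$ are orthonormal as functions of the sample and a test point $x\sim P$. Bessel's inequality and exchangeability give
$$\mathbb E\|A^{-1}\varphi_1\|_P^2\ge\sum_{j\le d}\big(\mathbb E[e_j(x_1)\langle A^{-1}\varphi_1,e_j\rangle_{K'}]\big)^2=\frac1{n^2}\sum_{j\le d}m_j^2,$$
where $m_j=\mathbb E\langle e_j,(I-n\beta A^{-1})e_j\rangle_{K'}$.

Let $G$ be the Gram matrix of $K'$ on the sample, and $u=(e_j(x_i))_{i\le n}$. Then $m_j=\mathbb E[u^\top(G+n\beta I)^{-1}u]$. We have $\mathbb E|u|^2=n\mu_j$, and admissibility gives $\mathbb E[u^\top Gu]\le n^2\mu_j^2+n^2\beta\mu_j$. By Cauchy–Schwarz,
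$$m_j\ge\frac{(\mathbb E|u|^2)^2}{\mathbb E[u^\top(G+n\beta I)u]}\ge\frac{\mu_j}{\mu_j+2\beta}\ge\frac15 .$$
Hence $\mathsf V\ge\sigma^2d/(25n)$.

*Case 2: that eigenvalue is at most $\beta$.* Draw one more point $x_{n+1}\sim P$. Let $f_{n+1}$ minimize $\sum_{i\le n+1}(h(x_i)-f(x_i))^2+n\beta\|h\|_{K'}^2$, and put $\Lambda=f(x_{n+1})-f_n(x_{n+1})$. Note that $\mathbb E\Lambda^2=\mathsf B$. The Sherman–Morrison formula gives
$$f_{n+1}=f_n+\frac{\Lambda\,A^{-1}\varphi_{n+1}}{1+\langle\varphi_{n+1},A^{-1}\varphi_{n+1}\rangle_{K'}} .$$
This has two consequences. First, $|f(x_{n+1})-f_{n+1}(x_{n+1})|\le|\Lambda|$. Second, admissibility gives $\|f_{n+1}-f_n\|_\infty\le|\Lambda|$, so that
$$\|f-\mathbb Ef_{n+1}\|_P\le2\sqrt{\mathsf B}.$$

The normal equation reads $n\beta f_{n+1}=\sum_{i\le n+1}(f(x_i)-f_{n+1}(x_i))\varphi_i$. Take expectations and use exchangeability. With $w=dP/dQ$,
$$\mathbb Ef_{n+1}=\frac{n+1}{n\beta}\,T'_Q(wg),\qquad g(x)=\mathbb E[f(x_{n+1})-f_{n+1}(x_{n+1})\mid x_{n+1}=x].$$
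Here $\|g\|_P^2\le\mathsf B$, so $\|wg\|_Q^2\le2\mathsf B$. By the assumption of this case,
$$\operatorname{dist}_Q(\mathbb Ef_{n+1},V_d')\le\frac{n+1}n\|wg\|_Q\le2\sqrt{2\mathsf B}.$$
Since $w\ge\frac12$, we also have $\|f-\mathbb Ef_{n+1}\|_Q\le2\sqrt{2\mathsf B}$. Thus $\operatorname{dist}_Q(f,V_d')^2\le32\,\mathsf B$, which proves Theorem 4.

For Corollary 5, take $d=\lceil n^{1/(aq+1)}\rceil$ and the prior of Lemma 8 with $\rho=2$. For each fixed $K'$, we have $\operatorname{dist}_Q(f,V_d')^2\gtrsim d^{-aq}$ with prior probability at least $c$. On that event, Theorem 4 bounds the risk below by a constant multiple of $n^{-aq/(aq+1)}$ for all admissible $\beta$ at once. Averaging over $K'$ and the prior completes the proof. ∎

### B.9 Proof of Proposition 6

Fix $P$ and $f$. Write $T=T_P$, and let $\tilde T$ be the integral operator of $\Phi(x)^\top\Phi(x')$ on $L^2(P)$. From (2) and the definition of $J$, we have $\mathbb E\tilde T=T$ and $\tilde Tg=J(Tg)$. So (5) gives
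$$\mathbb E\|(T-\tilde T)g\|_P^2\le\varepsilon\|Tg\|_{p,P}^2.\tag{14}$$
Let $\Pi$ project onto the eigenfunctions of $\tilde T$ with eigenvalue above $t$. Given $\Phi$, the estimator has mean $\Pi f$. Since $|f|\le1$, its variance is at most $(1+\sigma^2)\operatorname{rank}(\Pi)/n$.

*Variance.* Let $j=\lceil t^{-1/a}\rceil$. Compress $\tilde T$ to the orthogonal complement of $\psi_1^P,\dots,\psi_j^P$. By interlacing, the compression has at least $\operatorname{rank}(\Pi)-j$ eigenvalues above $t$. Its expected trace is $\sum_{i>j}\lambda_i^P\lesssim j^{1-a}$. Therefore
$$\mathbb E\operatorname{rank}(\Pi)\lesssim j\asymp n^{1/(ap+1)}.$$

*Bias.* Write $f=f_-+f_+$, where $f_+$ collects the eigenfunctions of $T$ with eigenvalue above $2t$. Then $\|f_-\|_P^2\le(2t)^p$. For every $m\ge1$,
$$f_+=\sum_{i=0}^{m-1}\tilde T^i(T-\tilde T)T^{-i-1}f_++\tilde T^mT^{-m}f_+ .$$
Apply $I-\Pi$, and use $\|(I-\Pi)\tilde T^i\|\le t^i$ and $\|T^{-i}f_+\|_{p,P}\le(2t)^{-i}$. The last term tends to zero. By (14) and Minkowski's inequality,
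$$\big(\mathbb E\|(I-\Pi)f_+\|_P^2\big)^{1/2}\le\sum_{i\ge0}2^{-i}\sqrt\varepsilon=2\sqrt\varepsilon .$$
The expected squared bias is thus at most $2(2t)^p+8\varepsilon$. Adding the variance proves the claim. ∎
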